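# A Short Proof of the Clustering Theorem for Corrupted Clique Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard model of noisy similarity data starts from a disjoint union of cliques and flips each pair of vertices independently with a fixed probability $\alpha<1/2$. Ben-Dor, Shamir and Yakhini studied the case where each clique holds a fixed positive fraction of the $n$ vertices. They proved that their algorithm PCC runs in time $O(n^2(\log n)^c)$ and, with probability tending to one, returns a clustering that fits the data at least as well as the true one.

We give a short, self-contained proof of this theorem, with the same algorithm, sample sizes and exponent $c$. The proof is one union bound and two elementary inequalities. It needs neither concentration of the sample among the clusters nor conditioning between the stages of the algorithm. Under the same assumptions we also show that the output is the true clustering with probability tending to one, even if an adversary undoes any of the flips.

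## 1 Introduction

Clustering seeks to divide a collection of objects into groups on the basis of pairwise similarities. When the similarities come from measurements, as they do for gene expression patterns, some of them are wrong. One would like to know that an algorithm finds the groups in spite of these errors.

Ben-Dor, Shamir and Yakhini [2, Theorem 2.6] proved such a guarantee for independent errors of fixed rate below $1/2$ and clusters of fixed relative sizes. Their algorithm, Parallel Classification with Cores (PCC), has three phases:

- It lists the partitions of a random sample of order $\log\log n$ objects.
- It extends each partition by voting, first to a sample of order $\log n$ objects and then to all $n$ objects.
- It returns the extension that best fits the data.

Their proof follows the run of the algorithm. A sampling lemma, derived from Chernoff's bound and an entropy inequality, gives every cluster a quota of representatives in each sample. Given the quotas, two further uses of Chernoff's bound control the first round of voting. Given the success of that round, an independence argument and two more uses control the second.

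Later work reached the same goal with other algorithms. The simplest argument we know compares the neighborhoods of two vertices; see Bansal, Blum and Chawla [1], Chen and Xu [4], and Mazumdar and Saha [12]. One computes the expected overlap for vertices in the same cluster and in different clusters, chooses a threshold between the two, and invokes a concentration inequality. This shows that a good algorithm exists, but it does not prove the theorem of [2], which is a statement about PCC.

We prove that theorem itself, without appeal to any outside result. The idea is to avoid asking whether a sample is representative. A vote among $j$ vertices fails with probability at most $\rho^j$, where $\rho=2\sqrt{\alpha(1-\alpha)}$. This holds for every $j$, including $j=0$, so it can be averaged directly over the sample. A missed cluster, a poorly represented cluster and an unlucky vote are then a single kind of failure, and one union bound covers both rounds.

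The ingredients are classical. The estimate $\rho^j$ is the Bhattacharyya bound of coding theory [7], a case of Chernoff's bound with a one-line proof. The bound on its average is a case of Hoeffding's inequality for sampling without replacement [9, Theorem 4]. We prove it by a random-subset argument of the kind used by Impagliazzo and Kabanets [10]; see also [14]. Averaging a voting error over a random number of observations is familiar from the censored block model, whose recovery threshold is governed by $1-\rho$; see Hajek, Wu and Xu [8] and especially Chen, Kamath, Suh and Tse [3, Section 3.2.2]. Our contribution is the observation that this one average replaces the whole staged analysis of PCC, with no change to its constants.

Section 2 contains the model, the algorithm and the complete proof. Section 3 gives two supplements that the proof does not use. Section 4 compares the argument with earlier ones.

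## 2 The Clustering Theorem

We first fix the model and the criterion for success, both taken from [2]. We then state the algorithm and analyze it.

### 2.1 The Random Graph Model

Objects are the vertices of a graph, and an edge records that two objects appear similar. A clustering is represented by a *clique graph*, that is, a graph whose connected components are complete. The *distance* $\Delta(G,G')$ between two graphs on the same vertex set counts the pairs that are edges in exactly one of them.

The model below belongs to the family of planted partition models. Condon and Karp [5] treat parts of equal size by a combinatorial algorithm, and McSherry [13] treats general planted partitions by spectral methods. Shamir and Tsur [15] give fast algorithms that allow the number of clusters to grow with $n$. Here, as in [2], the error rate and the relative cluster sizes stay fixed.

**Definition 2.1:** A *cluster structure* is a list $S=(s_1,\dots,s_d)$ of positive numbers with sum 1. Its least entry is denoted $\gamma(S)$. A clique graph $H$ on a set $V$ of $n$ vertices *has structure* $S$ if its components $T_1,\dots,T_d$, called *clusters*, have sizes $s_1n,\dots,s_dn$. For $0\le\alpha<1/2$, the model $\mathcal Q(n,\alpha,S)$ produces a graph $G$ from such an $H$ by *flipping* each pair of vertices, from edge to non-edge or conversely, independently with probability $\alpha$. ∎

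**Definition 2.2:** An algorithm $\mathcal A$ that outputs clique graphs *clusters $\mathcal Q(n,\alpha,S)$ with probability $1-\delta$* if, for all sufficiently large $n$ and every $n$-vertex $H$ with structure $S$,
$$\mathbb P\big[\Delta(\mathcal A(G),G)\le\Delta(H,G)\big]>1-\delta .$$
The probability is over the flips and the algorithm's own random choices. ∎

### 2.2 The Algorithm and Its Analysis

Logarithms are natural unless a base is shown, and $0^0=1$. Put $\rho=2\sqrt{\alpha(1-\alpha)}<1$, and let $k$ be the least positive integer with $\rho^k\le1/4$. This is the constant $k(\alpha)$ of [2] (see Remark 2.6). Since $1-\rho^k=(1-\rho)(1+\rho+\dots+\rho^{k-1})$, we have
$$k(1-\rho)\ \ge\ 1-\rho^k\ \ge\ 3/4. \tag{1}$$

Given disjoint nonempty sets $W_1,\dots,W_\ell$, a vertex outside them is *attracted* to the set in which its neighbors form the largest fraction. Ties are broken arbitrarily. Figure 1 states the algorithm. We assume throughout that $n\ge3$ is large enough for the samples to be drawn.

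> **Input:** a graph $G$ on $V$, the constant $\alpha$, and a constant $0<\gamma\le\gamma(S)$. Put $m=\lceil1/\gamma\rceil$.
>
> 1. Choose a uniformly random set $U_1\subseteq V$ of size $\lceil 2mk\log\log n\rceil$.
> 2. Choose a uniformly random set $U_2\subseteq V\setminus U_1$ of size $\lceil 2mk\log n\rceil$.
> 3. For each partition $W_1,\dots,W_\ell$ of $U_1$ into at most $m$ nonempty parts:
>    - (a) Form $X_i$ by adding to $W_i$ the vertices of $U_2$ attracted to $W_i$.
>    - (b) Form $Y_i$ by adding to $X_i$ the vertices outside $U_1\cup U_2$ attracted to $X_i$. The clique graph with components $Y_1,\dots,Y_\ell$ is a *candidate*.
> 4. Output a candidate at least distance from $G$.

Figure 1: The algorithm PCC of Ben-Dor, Shamir and Yakhini.

Call a set of vertex pairs *bad* if at least half of its members are flipped. In particular, the empty set is bad. We use one inequality about the flips and one about the samples.

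**Lemma 2.3:** *A fixed set of $j\ge0$ pairs is bad with probability at most $\rho^j$.*

**Proof:** There are $2^j$ patterns of flips. As $\alpha<1-\alpha$, a pattern with $i\ge j/2$ flips has probability $\alpha^i(1-\alpha)^{j-i}\le(\alpha(1-\alpha))^{j/2}$. ∎

**Lemma 2.4:** *If $T\subseteq V$ is fixed and $U$ is a uniformly random $s$-element subset of $V$, then*
$$\mathbb E\,\rho^{|U\cap T|}\le e^{-(1-\rho)s|T|/n}.$$

**Proof:** The set $U$ misses $r$ given vertices with probability at most $(1-s/n)^r$, because if it misses the first $i$, it contains the next with probability $s/(n-i)\ge s/n$. Let $R$ contain each vertex of $T$ with probability $1-\rho$, independently of the other vertices and of $U$. Computing $\mathbb P[U\cap R=\emptyset]$ first given $U$ and then given $R$, we get
$$\mathbb E\,\rho^{|U\cap T|}=\mathbb P[U\cap R=\emptyset]\le\mathbb E\Big(1-\frac sn\Big)^{|R|}=\Big(1-(1-\rho)\frac sn\Big)^{|T|}.$$
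Now use $1-x\le e^{-x}$. ∎

**Theorem 2.5** (Ben-Dor, Shamir and Yakhini)**:** *Fix a cluster structure $S$ and constants $0\le\alpha<1/2$ and $0<\gamma\le\gamma(S)$. For every fixed $\delta>0$, PCC clusters $\mathcal Q(n,\alpha,S)$ with probability $1-\delta$. Its running time is $O(n^2(\log n)^c)$, where $c=2mk\log m$.*

**Proof:** By step 4, the algorithm succeeds whenever $H$ is a candidate. Note that $d\le m$ and that $|T_i|\ge n/m$ for all $i$.

Write $U=U_1\cup U_2$. For a vertex $v\notin U_1$ and a cluster $T_i$, the *ballot* of $(v,T_i)$ is the set of pairs joining $v$ to $U_1\cap T_i$ if $v\in U_2$, and to $U\cap T_i$ otherwise. The ballots depend only on $H$ and the samples.

*If no ballot is bad, then $H$ is a candidate.* In this case no ballot is empty, so the sets $W_i=U_1\cap T_i$ are nonempty and form one of the partitions in step 3. Each $v\in U_2$ is adjacent to more than half of $W_i$ if $v\in T_i$, and to less than half of $W_i$ otherwise. Hence step 3(a) gives $X_i=U\cap T_i$. For the same reason, step 3(b) gives $Y_i=T_i$.

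*With probability tending to one, no ballot is bad.* The flips are independent of the samples. Applying Lemma 2.3 for fixed samples and then averaging, we get
$$\mathbb P[\text{some ballot is bad}]\le\sum_{i=1}^d\Big(|U_2|\;\mathbb E\,\rho^{|U_1\cap T_i|}+n\;\mathbb E\,\rho^{|U\cap T_i|}\Big).$$
Each of $U_1$ and $U$ is a uniformly random subset of $V$ of fixed size at least $2mk\log x$, where $x=\log n$ for $U_1$ and $x=n$ for $U$. By Lemma 2.4 and (1), the corresponding expectation is at most $e^{-2k(1-\rho)\log x}\le x^{-3/2}$. Therefore
$$\mathbb P[\text{some ballot is bad}]\le m\left(\frac{\lceil2mk\log n\rceil}{(\log n)^{3/2}}+\frac{n}{n^{3/2}}\right). \tag{2}$$
This bound does not depend on $H$ and tends to zero.

*Running time.* Step 3 examines at most $m^{|U_1|}\le m(\log n)^{2mk\log m}$ partitions. Building one candidate and finding its distance from $G$ takes $O(n^2)$ operations. ∎

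**Remark 2.6:** In [2], $k(\alpha)=\lceil2/D(1/2\,\|\,\alpha)\rceil$, where $D$ is relative entropy in bits. For $\alpha>0$ one has $D(1/2\,\|\,\alpha)=\log_2(1/\rho)$, so $k(\alpha)$ equals our $k$. At $\alpha=0$ the entropy is infinite, and we use the limiting value $k=1$. Measuring $D$ with natural logarithms can only increase $k$, so (1) and the proof cover that reading too.

## 3 Two Supplements

The assumptions of Theorem 2.5 remain in force in this section.

### 3.1 Exact Recovery

Definition 2.2 asks only for an output that fits $G$ as well as $H$ does. Lemma 2.3 also shows that no other clique graph is likely to fit that well. Statements of this kind are known: Joachims and Hopcroft [11] bound the error of the best-fitting partition, and Chen and Xu [4] prove exact recovery by maximum likelihood for clusters of equal size. We include a direct proof for the present model.

**Proposition 3.1:** *With probability $1-e^{-\Omega(n)}$, every clique graph $H'\ne H$ on $V$ satisfies $\Delta(H',G)>\Delta(H,G)$. Consequently, PCC outputs $H$ with probability $1-O((\log n)^{-1/2})$.*

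**Proof:** Let $F$ be the set of pairs on which $H'$ and $H$ differ, and let $j=|F|\ge1$. Then $\Delta(H',G)\le\Delta(H,G)$ exactly when $F$ is bad, which has probability at most $\rho^j$. It remains to count the graphs $H'$ with a given $j$.

View $F$ as a graph, and choose in each $T_i$ a vertex $r_i$ of least $F$-degree. Let $B$ be the set of all $F$-neighbors of $r_1,\dots,r_d$. The $F$-degrees sum to $2j$ and each cluster has at least $n/m$ vertices, so $|B|\le b:=\lfloor2mj/n\rfloor$.

We claim that $H$ and $H'$ agree on $V\setminus B$. Take $u,v\notin B$, with $u\in T_i$. Since $u\notin B$, it lies in the component of $r_i$ in both graphs. Since $v\notin B$, it lies in that component in both graphs or in neither. So the two graphs agree on the pair $\{u,v\}$.

In particular $B$ is nonempty, which forces $j\ge n/(2m)$. Moreover, $H'$ arises from $H$ by deleting the vertices of $B$ and putting them back in a fixed order, each into an existing or a new component. There are at most $n^b$ choices for $B$ and at most $n$ choices for each insertion. Thus at most $n^{2b}\le n^{4mj/n}$ clique graphs lie at distance $j$ from $H$, and the probability that the first assertion fails is at most
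$$\sum_{j\ge n/(2m)}\big(\rho\,n^{4m/n}\big)^j .$$
This is $e^{-\Omega(n)}$, since $\rho<1$ and $n^{4m/n}\to1$. The second assertion follows because, by (2), $H$ is a candidate with probability $1-O((\log n)^{-1/2})$. ∎

### 3.2 Semi-Random Errors

Consider the following model, of the kind studied by Del Pia, Ma and Tzamos [6]. Pairs are flipped at random as before. An adversary then restores any of the flipped pairs it chooses, and PCC receives the resulting graph. This includes the case where $\alpha$ is only an upper bound on the true error rate.

**Corollary 3.2:** *Theorem 2.5 and Proposition 3.1 remain true in this model.*

**Proof:** Both proofs deduce their conclusions from the absence of bad sets in a family determined by $H$ and the samples. Restoring flipped pairs cannot make a set bad. ∎

## 4 Discussion

The proof of Theorem 2.5 drops three parts of the original analysis. It needs no quota of representatives, because Lemma 2.4 averages over all sample compositions, including those that miss a cluster. It does not treat a vertex's own cluster separately from the others, because it counts flips instead of edges. It needs no independence between the two rounds, because the ballots are defined from the true clusters and not from the sets the algorithm computes. Relative entropy plays no role, and the constants of PCC are justified by inequality (1) alone.

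Compared with neighborhood counting, the argument has no expected overlaps to separate, no threshold to choose and no concentration theorem to import. It also extends at once to semi-random errors, under which the usual local counting statistics can fail [6].

The gain is in the proof, not in the algorithm. Other methods are faster and handle much smaller clusters [4, 15], and the bound (2), which we have not optimized, decays slowly. Our argument also says nothing about the heuristic CAST of [2]. There the voting sets change in response to the flips, so the ballots cannot be fixed in advance.

## References

[1] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56:89–113, 2004.

[2] A. Ben-Dor, R. Shamir, and Z. Yakhini. Clustering gene expression patterns. *Journal of Computational Biology*, 6:281–297, 1999. Numbering refers to the manuscript of July 14, 1999.

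[3] Y. Chen, G. Kamath, C. Suh, and D. Tse. Community recovery in graphs with locality. arXiv:1602.03828, 2016.

[4] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. arXiv:1402.1267, 2014.

[5] A. Condon and R. M. Karp. Algorithms for graph partitioning on the planted partition model. *Random Structures & Algorithms*, 18:116–140, 2001.

[6] A. Del Pia, M. Ma, and C. Tzamos. Clustering with queries under semi-random noise. arXiv:2206.04583, 2022.

[7] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, New York, 1968.

[8] B. Hajek, Y. Wu, and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: Extensions. arXiv:1502.07738, 2015.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

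[10] R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. In *Proc. APPROX-RANDOM*, pages 617–631, 2010.

[11] T. Joachims and J. Hopcroft. Error bounds for correlation clustering. In *Proc. 22nd International Conference on Machine Learning*, 2005.

[12] A. Mazumdar and B. Saha. Clustering with noisy queries. arXiv:1706.07510, 2017.

[13] F. McSherry. Spectral partitioning of random graphs. In *Proc. 42nd IEEE Symposium on Foundations of Computer Science*, pages 529–537, 2001.

[14] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing*, 26:350–368, 1997.

[15] R. Shamir and D. Tsur. Improved algorithms for the random cluster graph model. *Random Structures & Algorithms*, 31:418–449, 2007.
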